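# Reaching the Fixed Point of Mutual Revision in Ordinal Bargaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Zhang's logical model of ordinal bargaining interprets an agreement as a fixed point of mutual belief revision. This paper asks whether two players who take turns revising their demands by each other's last offer actually reach such a fixed point, and how soon. If the demand sets are logically closed, two replies suffice. If each player has $n$ strictly ranked demands, a fixed point is always reached, and the worst case over all games and opening offers is exactly $2\binom{n}{\lfloor n/2\rfloor}-1$ replies. Our main result is a dichotomy for strictly ranked demands, each of which is a literal or one connective from a fixed finite set applied to atoms. If every connective is a conjunction of literals, one reply suffices. In all other cases exponentially many replies can be needed, and predicting the outcome from a given opening offer is PSPACE-complete. Finally, if rankings have ties, the players may never reach a fixed point, even when they start from Zhang and Zhang's solution. Deciding whether they do is PSPACE-complete, already with two priority levels.

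## 1. Introduction

Logic-based bargaining theory describes a negotiation by what the parties ask for. In the model of Zhang and Zhang (2008), each of two players has a ranked set $X_i$ of propositional demands. The ranking induces a revision operator $\otimes_i$, which determines what the player retains after accepting demands of the opponent. Their central theorem states that, for logically closed demand sets, their bargaining solution $(A,B)$ satisfies

$$Cn(A\cup B)=(X_1\otimes_1 B)\cap(X_2\otimes_2 A).\tag{FP}$$

They explain this condition, which goes back to Zhang, Foo, Meyer and Kwok (2004), by a process in which the players keep revising by each other's demands until a fixed point is reached. However, their solution is constructed directly, and the process is not analysed. The following example shows why it need not stop at once.

**Example 1** *Two organizers are discussing whether a workshop should have a dinner ($p$) and an excursion ($q$). The treasurer first wants no dinner, and secondly wants exactly one social event: $\neg p\succ_1 p\oplus q$. The chair wants both events, with $q\succ_2 p$.*

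*The chair opens with $\{p\}$. The treasurer accepts this, gives up $\neg p$, and replies $\{p\oplus q\}$. Faced with a choice, the chair replies $\{q\}$. Since the dinner has been withdrawn, the treasurer now recovers $\neg p$.*

A player may thus abandon a demand that was already granted, and this can set off further changes. We determine how far such a chain of reactions can go.

- For logically closed demand sets, (FP) is reached within two replies (Theorem 1).
- For $n$ strictly ranked demands per player, it is always reached, and the worst case is exactly $2\binom{n}{\lfloor n/2\rfloor}-1$ replies (Theorem 2).
- For strictly ranked demands that are literals or single connectives applied to atoms, there are only two possibilities for a finite set of connectives. Either one reply always suffices, or runs can be exponentially long and the outcome of a given opening offer is PSPACE-complete to predict (Theorem 3). The second case occurs even if all demands are literals or equivalences $p\leftrightarrow q$.
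- With ties, a run that starts from Zhang and Zhang's solution may never reach (FP), and deciding whether it does is PSPACE-complete (Theorem 4).

Section 2 defines the process. Section 3 studies its convergence, Section 4 proves the dichotomy, and Section 5 deals with ties. The last two sections discuss related work and remaining questions. The proofs use only Sperner's theorem and elementary logic and complexity theory.

## 2. Representation of Mutual Revision

### 2.1 Preliminaries

We recall the model of Zhang and Zhang (2008). Each game is written in a propositional language with finitely many atoms. We write $Cn$ for logical closure, $\oplus$ for exclusive disjunction, and $-i$ for the opponent of player $i$.

**Definition 1** *A bargaining game is a pair $G=((X_1,\succeq_1),(X_2,\succeq_2))$. Each $X_i$ is a consistent set of sentences, and $\succeq_i$ is a total preorder on $X_i$ such that, for members of $X_i$:*

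**(LC)** *if $\varphi_1,\dots,\varphi_r\vdash\psi$, then $\psi\succeq_i\varphi_k$ for some $k$.*

LC holds whenever no demand follows from those ranked strictly above it. The preorder divides $X_i$ into levels $X_i^1,X_i^2,\dots$, highest first, and $X_i^{\le k}$ is the union of the first $k$ levels. A game is *finite* if both demand sets are finite. It is *strict* if it is finite and has no ties. A *conflict* is a minimal inconsistent subset of $X_1\cup X_2$.

For consistent $\Psi$, let $X_i\Downarrow\Psi$ consist of the sets $H\subseteq X_i$ obtained by going down the levels and adding, at each level, a maximal subset that keeps the selection consistent with $\Psi$. Prioritized base revision (Nebel, 1992) is

$$X_i\otimes_i\Psi=\bigcap_{H\in X_i\Downarrow\Psi}Cn(H\cup\Psi).$$

A *deal* is a pair $(D_1,D_2)$ with $X_1\cap X_2\subseteq D_i$ and $D_i\in X_i\Downarrow D_{-i}$ for both $i$. The *best deals* are those with $X_1^{\le k}\subseteq D_1$ and $X_2^{\le k}\subseteq D_2$ for the largest possible $k$. The *solution* $F(G)=(F_1(G),F_2(G))$ is the componentwise intersection of the best deals.

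### 2.2 Runs

Zhang and Zhang do not formalize the process of revision. We let the players alternate, each announcing those of his original demands that survive revision by the last offer.

**Definition 2** *The reply of player $i$ to $\Psi\subseteq X_{-i}$ is*

$$R_i(\Psi)=X_i\cap(X_i\otimes_i\Psi)=\bigcap(X_i\Downarrow\Psi).$$

*The run with opening offer $\Psi_0\subseteq X_2$ is given by $\Psi_t=R_i(\Psi_{t-1})$, where $i=1$ for odd $t$ and $i=2$ for even $t$. Its duration $\tau$ is the least $t\ge1$ such that the offers $\Psi_{t-1}$ and $\Psi_t$, taken in the order of the players, satisfy (FP). If there is no such $t$, then $\tau=\infty$.*

The two expressions for $R_i$ agree because each $H\in X_i\Downarrow\Psi$ is a maximal subset of $X_i$ consistent with $\Psi$.

**Lemma 1** *Suppose that player $i$ makes reply $t$ and $X_i\Downarrow\Psi_{t-1}$ has one element. Then (FP) holds at time $t$ if and only if $\Psi_{t-1}\subseteq\Psi_{t+1}$.*

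**Proof:** Here $X_i\otimes_i\Psi_{t-1}=Cn(\Psi_{t-1}\cup\Psi_t)$. So (FP) says that this set is contained in $X_{-i}\otimes_{-i}\Psi_t$. The latter set is closed and contains $\Psi_t$. It contains $\Psi_{t-1}$ exactly when $\Psi_{t+1}$ does. ¶

## 3. Convergence Properties of Mutual Revision

### 3.1 Fast Convergence

We first confirm that the process behaves well under the assumption of Zhang and Zhang's theorem.

**Theorem 1** *For every opening offer:*

1. *if $X_1$ and $X_2$ are logically closed, then $\tau\le2$;*
2. *if every conflict has two members, then $\tau=1$.*

**Proof:** (1) Write $[\Psi]$ for the models of $\Psi$, and put $K_i=[X_i]$. Let $r_i(w)$ be the number of initial levels of $X_i$ that are true in $w$. Let $\mathrm{best}_i(P)$ be the set of maximizers of $r_i$ in $P$.

We claim that $[X_i\otimes_i\Psi]=\mathrm{best}_i([\Psi])$. Let $k$ be the maximum of $r_i$ on $[\Psi]$. Every $H\in X_i\Downarrow\Psi$ contains $X_i^{\le k}$. This gives one inclusion, and equality if $X_i^{\le k}=X_i$. Otherwise take $w\in\mathrm{best}_i([\Psi])$. By closure and LC, a sentence $\chi$ with models $\{w\}\cup[X_i^{\le k+1}]$ lies in $X_i^{\le k+1}$. Extend $X_i^{\le k}\cup\{\chi\}$ to some $H\in X_i\Downarrow\Psi$. Then $w$ is the only model of $H\cup\Psi$, which proves the claim.

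Consequently $[R_i(\Psi)]=K_i\cup\mathrm{best}_i([\Psi])$. Put

$$M_1=\mathrm{best}_1([\Psi_0]),\quad M_2=\mathrm{best}_2(K_1\cup M_1),\quad M_3=\mathrm{best}_1(K_2\cup M_2).$$

Since $K_2\cap(K_1\cup M_1)\subseteq M_2$, we have $[\Psi_1\cup\Psi_2]=M_2$. Hence (FP) at time 2 says that $M_2=M_3\cup M_2$. It suffices to show that each $w\in M_3\cap K_2$ belongs to $M_2$.

On $K_1\cup M_1$, and therefore on the nonempty set $M_2$, the value of $r_1$ is at least its maximum on $[\Psi_0]$. So the same is true at $w$. As $w\in K_2\subseteq[\Psi_0]$, we obtain $w\in M_1\cap K_2\subseteq M_2$.

(2) Both demand sets are consistent. Hence the only member of $X_i\Downarrow\Psi$ is the set of demands that conflict with no single member of $\Psi$. Thus $\Psi_0\subseteq\Psi_2$, and Lemma 1 applies. ¶

### 3.2 Strict Priorities

In a strict game a player replies by scanning his list from the top. He accepts each demand that is consistent with the last offer and with the demands accepted so far.

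**Theorem 2** *In a strict game every run has finite duration, and $\Psi_{t+2}=\Psi_t$ for all $t\ge\tau$. The maximum duration over all strict games with $n\ge1$ demands per player and all opening offers is*

$$2\binom{n}{\lfloor n/2\rfloor}-1.$$

**Proof:** Order the subsets of $X_i$ lexicographically: $A<A'$ if the highest demand on which they differ belongs to $A'$. Then $R_i(\Psi)$ is the largest subset consistent with $\Psi$. Since $\Psi_t$ is consistent with $\Psi_{t+1}$, we have $\Psi_t\le\Psi_{t+2}$. Each player's offers are therefore eventually constant, and $\tau<\infty$ by Lemma 1.

Suppose that $s<s'$ have the same parity and $\Psi_s\subseteq\Psi_{s'}$. Then $\Psi_{s'+1}$ is consistent with $\Psi_s$, so

$$\Psi_{s'+1}\le\Psi_{s+1}\le\Psi_{s+3}\le\Psi_{s'+1}.$$

The run thus repeats with period two from time $s+1$. In particular $\Psi_{s+2}=\Psi_{s'}\supseteq\Psi_s$, and we have shown that

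$$\Psi_s\subseteq\Psi_{s'}\quad\Longrightarrow\quad\tau\le s+1.\tag{1}$$

The case $s=\tau-1$, $s'=\tau+1$ gives periodicity from time $\tau$.

By (1) and lexicographic monotonicity, each player's offers among $\Psi_0,\dots,\Psi_\tau$ are pairwise incomparable under inclusion. Sperner's theorem (1928) states that an $n$-element set has at most $N=\binom n{\lfloor n/2\rfloor}$ pairwise incomparable subsets. Hence $\tau+1\le2N$.

For the lower bound, start with disjoint ordered sets $X_1,X_2$ of $n$ labels each. List the $\lceil n/2\rceil$-element subsets of $X_2$ increasingly as $A_0,A_2,\dots,A_{2N-2}$, and those of $X_1$ as $A_1,A_3,\dots,A_{2N-1}$. Let $\mathcal K$ consist of all subsets of $X_1$, of $X_2$, and of the sets $A_{t-1}\cup A_t$.

Map the valuations of a sufficiently large language onto $\mathcal K$. Interpret each label as a sentence that is true exactly at the valuations whose image contains it. A set of demands is then consistent if and only if it belongs to $\mathcal K$. LC holds because every $X_i\setminus\{\varphi\}$ is the image of a valuation.

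Any reply consistent with $A_t$ is contained in a neighbour of $A_t$ in the sequence. So the reply to $A_t$ is $A_{t+1}$ for $t<2N-1$. Since $A_{t-1}\not\subseteq A_{t+1}$, the run opened by $A_0$ has duration $2N-1$. ¶

We call $\Psi_\tau$ and $\Psi_{\tau+1}$ the *final offers* of a run in a strict game. If $X_1\cap X_2=\emptyset$, they form a deal.

## 4. Computational Complexity

The long runs just constructed use unrestricted sentences. We now ask how simple the demands must be to prevent long runs.

Let $\Gamma$ be a finite set of Boolean connectives of any arities. A *$\Gamma$-game* is a finite game in which every demand is a literal or a connective of $\Gamma$ applied to atoms. The problem OUTCOME$(\Gamma)$ has as input a strict $\Gamma$-game, an opening offer and a demand of one player. It asks whether the demand is in that player's final offer. We count the two constants as conjunctions of literals.

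**Theorem 3** *Let $\Gamma$ be a finite set of connectives.*

1. *If every member of $\Gamma$ is equivalent to a conjunction of literals, then every run in a $\Gamma$-game has duration 1, and OUTCOME$(\Gamma)$ is in P.*
2. *Otherwise OUTCOME$(\Gamma)$ is PSPACE-complete, and for every $n$ some strict $\Gamma$-game with $O(n)$ demands has a run of duration at least $2^n$.*

The proof needs three lemmas.

### 4.1 Iterated Boolean Maps

A map $f:\{0,1\}^m\to\{0,1\}^m$ is a *CNF map* if each coordinate is given by a CNF. It is a *NOR map* if it is given by sets $N_1,\dots,N_m$, with $f(a)_j=1$ exactly when $a_u=0$ for all $u\in N_j$. The following facts are standard.

**Lemma 2** *The following problems are PSPACE-hard.*

1. *Given a CNF map $f$, decide whether $f^t(0,\dots,0)_1=1$ for some $t$.*
2. *Given a NOR map $f$, a vector $a$, and $n\ge1$ in unary, decide whether $f^{2^n}(a)_1=1$.*

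**Proof:** Take a polynomial-space machine that always halts and then keeps its configuration. Encode configurations so that the first bit signals acceptance and each successor bit depends on boundedly many bits. Each successor bit and its negation then have CNFs of bounded size.

For (1), complement coordinates so that the initial configuration is zero. For (2), use one coordinate for each literal and each clause. A clause coordinate is the NOR of its literals. A literal coordinate is the NOR of the clause coordinates of its CNF. Two applications of this map perform one machine step on the literal coordinates. Choose $n$ so that $2^{n-1}$ exceeds the running time. ¶

Call a connective $\rho$ *hard* if from $(f,a,n)$ as in Lemma 2(2) we can construct, in polynomial time, a strict $\{\rho\}$-game, an opening offer and a demand such that:

- the demand is in its owner's final offer if and only if $f^{2^n}(a)_1=1$;
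- the duration is at least $2^n$;
- for fixed $f$ there are $O(n)$ demands.

To bound durations we use the following consequence of Theorem 2: if $\Psi_t\ne\Psi_{t-2}$, then $\tau\ge t-1$.

### 4.2 Exclusions

**Lemma 3** *The connectives $\neg(p\wedge q)$ and $p\vee q$ are hard. In the games constructed for them, every conflict has three members.*

**Proof:** Negating all atoms exchanges the two cases, so we treat the first.

*Games from graphs.* Take a graph on two disjoint ordered sets $V_1,V_2$ of atoms. Player $i$ demands the atoms of $V_i$ in their order. For each edge $uv$, put $\neg(u\wedge v)$ above the atoms of a player who does not own both endpoints.

Each demand set is satisfied by making just its owner's atoms true. No demand follows from the other demands of its owner. Every conflict has the form $\{u,v,\neg(u\wedge v)\}$.

Suppose that the opening offer consists of player 2's clauses and an independent set of his atoms. Then every reply retains all clauses of its author. It selects a vertex exactly when no neighbour has been selected earlier in that reply or occurs in the last offer.

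A vertex with no neighbour on the other side is therefore a NOR gate of its earlier neighbours, as in Cook (1985). So a player can evaluate any circuit on his earlier selections.

A *port* is a pair of adjacent vertices, one for each player. A player *holds* the port if he selects his vertex. Joining that vertex to an earlier gate that computes the negation of a condition makes him *request* the port under that condition. He then obtains it exactly when the condition is true and the opponent does not hold it.

*Clocks.* Each player has his own clock ports $b_n,c_n,\dots,b_0,c_0$, which he considers first, in this order. He requests $b_j$ if he has obtained no $c_u$ with $u>j$. He requests $c_j$ if he has not obtained $b_j$.

Put $T=2^n$ and $L=T/2+1$. Define sets $S_0,\dots,S_L$ of clock ports by

$$S_{2q}=\{b_u:\text{bit }u\text{ of }q\text{ is }1\},\qquad S_{2q+1}=\{b_u\in S_{2q}:u>j\}\cup\{c_j\},$$

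where $j$ is the lowest zero bit of $q$. Put $S_{L+1}=S_L$.

If exactly $S_r\cup S_{r+1}$ is free, the player obtains $S_{r+1}$. Indeed, for even $r<L$ the new port $c_j$ displaces the lower ports $b_u$. For odd $r<L$ the new port $b_j$ displaces $c_j$. For $r=L$ nothing changes.

*The remaining requests.* There are also four banks of $m$ ports, indexed modulo 4, and an answer port $z$. Having obtained $S_r$, player 1 computes $\hat t=2r-1$ and player 2 computes $\hat t=2r$. The player continues as follows.

1. With $r'=\lfloor\hat t/2\rfloor$, he requests the opponent's clock ports outside $S_{r'}\cup S_{r'+1}$.
2. If $\hat t\le T$, he requests all of bank $\hat t-1$, and sets $v_j=1$ exactly when he obtains its $j$th port. He then requests the $j$th port of bank $\hat t$ exactly when $f(v)_j=0$.
3. Player 1 always requests $z$. Player 2 requests it unless $\hat t=T$ and $f(v)_1=1$.

These requests fit a fixed order: player 1 considers the even banks before the odd banks, and player 2 does the reverse. The circuits have polynomial size. For fixed $f$ they have size $O(n)$, since the clock needs only increments, decrements, comparisons and prefix disjunctions.

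In the opening offer, player 2 holds $z$, the clock ports of player 1 outside $S_0\cup S_1$, and the ports of bank 0 that mark the zeros of $a$.

*The run.* By induction, at time $t\le T+2$ the mover finds exactly $S_{r-1}\cup S_r$ free on his clock, where $r=\lceil t/2\rceil$. So he obtains $S_r$ and computes $\hat t=t$. The opponent holds only $S_{\lfloor t/2\rfloor}$ on the other clock, so all requests in item 1 succeed.

For $t\le T$, the opponent holds the ports of bank $t-1$ that mark the zeros of $f^{t-1}(a)$, and nothing in bank $t$. Thus the mover reads $f^{t-1}(a)$ and writes $f^t(a)$.

After time $T+2$ both clocks stay at $S_L$, so $\hat t>T$. Hence player 2 releases $z$ if and only if $f^T(a)_1=1$, in which case player 1 takes it and keeps it. Finally, $\Psi_{T+2}\ne\Psi_T$, so $\tau>T$. ¶

### 4.3 Equivalences

With only literals and equivalences, a reply does no more than propagate truth values along paths, and the circuits used above are not available. We shall instead use the opponent's offer both to hold atoms fixed and to make them change together.

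We need a simple *padding principle*. Suppose that each demand $\varphi$ is replaced by a sentence $\varphi^*$, and that new lists $T_1,T_2$ are put on top of the two rankings. Suppose also that, for every set $S$ of old demands, $T_1\cup T_2\cup S^*$ is consistent exactly when $S$ is. Then the run opened by $T_2\cup\Psi_0^*$ has the offers $T_i\cup\Psi_t^*$. Indeed, by induction the mover accepts all of $T_i$ and then repeats his old decisions.

**Lemma 4** *The connectives $\leftrightarrow$, $\to$ and $\oplus$ are hard.*

**Proof:** We first construct two lists of literals and equivalences between literals. Replies are defined by the usual scan. Consistency of the lists and LC are arranged in Step 4.

*Step 1: a schedule.* There are wheels $0,\dots,n$, each with a position in $\mathbb Z_{10}$. The atom $s_e^k$ says that wheel $k$ is at position $e$. The atom $l_e^k$ says that it is at $e$, $e+1$ or $e+2$. There are also vectors $x,g,h$ of $m$ atoms each. Initially wheel $n$ is at 1, the other wheels are at 9, and $x=a$, $g=h=0$.

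The procedure Turn$(k)$ performs the steps $(k,2),\dots,(k,9)$ in order. Step $(k,e)$ moves wheel $k$ to $e$, with the following additions.

- If $k>0$, steps $(k,2)$ and $(k,6)$ also move wheel $k-1$ to 0.
- If $k>0$, steps $(k,3)$ and $(k,7)$ also move wheel $k-1$ to 1, and each is followed by an execution of Turn$(k-1)$.
- Step $(0,2)$ sets $g:=f(x)$.
- Step $(0,3)$ sets $(h,g,x):=(g,0,0)$.
- Step $(0,4)$ sets $(x,h):=(h,0)$.

Execute Turn$(n)$, followed by idle steps forever. Let $w_t$ be the valuation after $t$ steps. Turn$(0)$ is executed $2^n$ times, so finally $x=f^{2^n}(a)$.

Steps $(k,e)$ with even and odd $e$ alternate. We assign the former to player 1 and the latter to player 2. A wheel stands still during a step only if it is at 9, or if it is at 3 or 7 and waits for the next lower wheel to finish its turn.

Each atom is turned on by only one player, its *setter*, and turned off only by the other. Player 1 is the setter of $x_j$, $g_j$, and $s_e^k,l_e^k$ for even $e$. Player 2 is the setter of the rest.

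*Step 2: the lists.* For each atom $p$, its setter demands $\neg p$ and the other player demands $p$. The remaining demands are given in the table. Here $e\in\mathbb Z_{10}$, $c\in\{2,6\}$, $d\in\{0,2,4,6\}$ and $u\in N_j$. Pairs that mention wheel $k-1$ require $k>0$.

| Kind | Demand | Owner | Pairs $(p,q)$ |
|---|---|---|---|
| A | $p\leftrightarrow q$ | setter of $p$ | $(l^k_{e-2},s^k_e)$, $(s^0_2,g_j)$, $(s^0_2,x_j)$, $(s^0_3,h_j)$ |
| B | $p\leftrightarrow q$ | opponent of the setter of $p$ | $(s^k_e,l^k_e)$ |
| C | $p\leftrightarrow\neg q$ | setter of $p$ | $(s^k_{e-1},s^k_e)$, $(s^k_{c-1},s^{k-1}_0)$, $(s^k_c,s^{k-1}_1)$, $(g_j,h_j)$, $(h_j,x_j)$ |
| D | $p\leftrightarrow\neg q$ | opponent of the setter of $p$ | $(l^k_{e-4},s^k_e)$, $(l^{k-1}_d,s^k_{c+2})$, $(x_u,g_j)$ |

Each player ranks his demands as follows:

1. the *wheel drivers* $l^k_{e-2}\leftrightarrow s^k_e$ with $2\le e\le9$, by decreasing $k$ and then increasing $e$;
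2. for player 1, the *data drivers* $s_2^0\leftrightarrow g_j$;
3. his literals;
4. his other equivalences.

The order within the last three groups is arbitrary. The opening offer consists of player 2's demands that are true in $w_0$.

*Step 3: the run follows the schedule.* We prove by induction that $\Psi_t$ consists of the mover's demands that are true in $w_t$. Put $w=w_{t-1}$, $w'=w_t$ and $\Psi=\Psi_{t-1}$.

Say that a literal is *forced* at a point of the mover's list if it is reached from a literal demand by following equivalences, using only $\Psi$ and the mover's earlier demands that are true in $w'$. We establish two properties.

**(a)** *The step does not change any literal demand of the opponent from true to false. The same holds for each of the two implications making up any equivalence of the opponent.*

**(b)** *If a demand of the mover is false in $w'$, the values of its atoms in $w'$ are forced above it.*

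By (a), $w'$ satisfies $\Psi$. With (b), induction along the list then shows that the scan accepts exactly the demands true in $w'$.

For literals, (a) follows from their ownership. In kind A, the non-owner can only turn $p$ and $q$ off, and when he turns either off, both are false afterwards. In kind B, he turns both on together.

In kinds C and D the two atoms are never true together, so only $p\vee q$ could become false. In kind D, the non-owner only turns atoms on. In kind C, he can only turn $p$ off and $q$ on, and $q$ is true whenever he has just turned $p$ off. This proves (a).

For (b), suppose that the step is $(k,e)$. Let $\delta$ be the driver $l^k_{e-2}\leftrightarrow s^k_e$, which is true in $w'$.

*Changed atoms.* We claim that all changes are forced just below $\delta$, except the changes to $g$ in step $(0,2)$. The offer $\Psi$ contains

$$l^k_{e-2},\qquad s^k_e\leftrightarrow l^k_e,\qquad s^k_{e-1}\leftrightarrow\neg s^k_e,\qquad l^k_{e-3}\leftrightarrow s^k_{e-1}.$$

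Together with $\delta$, these force the four changes on wheel $k$. If wheel $k-1$ also moves, then $\Psi$ contains $s^k_{e-1}\leftrightarrow\neg s^{k-1}_{e\bmod2}$. This forces $s^{k-1}_{e\bmod2}$, and the corresponding three equivalences of wheel $k-1$ force its other changes.

In step $(0,3)$, the literal $\neg s_2^0$ forces, by kind A, the negation of each $x_j$ and $g_j$ that was true. By kind C, each such $\neg g_j$ forces $h_j$. In step $(0,4)$, the literal $\neg s_3^0$ likewise forces $\neg h_j$ and then $x_j$, for each $h_j$ that was true. All these equivalences belong to the opponent and are true in $w$, so they lie in $\Psi$. This proves the claim.

*False wheel drivers.* Suppose that the mover's driver $l^r_{b-2}\leftrightarrow s^r_b$ is false in $w'$. Then wheel $r$ is at $b-2$ or $b-1$ in $w'$. We must force $l^r_{b-2}$ and $\neg s^r_b$.

If $l^r_{b-2}$ is true in $w$, it belongs to $\Psi$. Otherwise it has just changed, so $(r,b)=(k,e+2)$ or $r=k-1$. In both cases the driver lies below $\delta$, and the claim applies.

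If wheel $r$ is at $b-2$ in $w'$, it is at $b-3$ or $b-2$ in $w$. Then $\Psi$ contains $l^r_{b-4}$ and $l^r_{b-4}\leftrightarrow\neg s^r_b$.

If it is at $b-1$ in $w'$, then by parity it has stood still. Since $b-1\ne9$, we have $b\in\{4,8\}$ and $r>0$. The mover is player 1, and wheel $r-1$ is at one of $1,\dots,8$ in $w$. Hence for some $d\in\{0,2,4,6\}$, the offer $\Psi$ contains $l_d^{r-1}$ and $l_d^{r-1}\leftrightarrow\neg s_b^r$. In either case $\neg s_b^r$ is forced.

*False data drivers.* A driver $s_2^0\leftrightarrow g_j$ is false in $w'$ only if the step is $(0,2)$ and some $x_u$ with $u\in N_j$ is true. Then $s_2^0$ is forced by the claim, while $\Psi$ contains $x_u$ and $x_u\leftrightarrow\neg g_j$. In the same step, the true data drivers force the atoms $g_j$ that are turned on. Thus all changes are forced by the end of the drivers.

*Other demands.* If a literal of the mover is false in $w'$, its complement belongs to the opponent. That complement either lies in $\Psi$ or records a change, so it is forced. After the literals, the value of every atom is therefore forced, which covers the last group.

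In an idle step no atom changes and no driver is false, so the last paragraph alone suffices. This proves (b).

It follows that $x_1$ is in player 2's final offer if and only if $f^{2^n}(a)_1=1$. He drops $\neg s_9^n$ at the last non-idle step, whose number is at least $8\cdot2^n$. For fixed $f$ the lists have length $O(n)$.

*Step 4: conversion to bargaining games.* We first remove the negations inside equivalences. Introduce an atom $\langle\ell\rangle$ for every literal $\ell$, with the truth value of $\ell$ in each $w_t$. Write $\bar\ell$ for the complement of $\ell$. Replace a literal demand $\ell$ by the consecutive demands $\langle\ell\rangle$ and $\neg\langle\bar\ell\rangle$. Replace $\ell\leftrightarrow\ell'$ by

$$\langle\ell\rangle\leftrightarrow\langle\ell'\rangle,\qquad\langle\bar\ell\rangle\leftrightarrow\langle\bar\ell'\rangle.$$

For the connective $\to$, use the four corresponding implications instead.

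By (a), no new demand of the opponent becomes false. A false new demand of the mover comes from a false old one. The derivations in (b) carry over, with a derivation of $\ell$ yielding both $\langle\ell\rangle$ and $\neg\langle\bar\ell\rangle$. So the run still follows the schedule.

Next, replace every occurrence of an atom by a fresh copy. For each copy used by player $i$, put on top of the *opponent's* list a link saying that it equals the original. The link is one equivalence or two implications. For $\oplus$, use a path of one or two $\oplus$-demands, with a fresh middle atom if needed. This makes the copy equal to the negated or unnegated original as we choose, so each equivalence can be written as a single $\oplus$.

The padding principle applies. A player's list now consists of links forming a forest, followed by demands on pairwise disjoint sets of atoms that do not occur in those links. The list is consistent, and none of its members follows from the others. We have obtained a strict game with the required properties. ¶

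### 4.4 Proof of the Dichotomy

**Proof of Theorem 3:** In case (1), every demand is a consistent conjunction of literals, so every conflict has two members. Theorem 1 gives $\tau=1$. In a strict game the final offers are then $\Psi_1$ and $\Psi_2$, which are computable in polynomial time. Now consider case (2).

*Membership proof.* Compute successive replies in polynomial space until $\Psi_{t+2}=\Psi_t$.

*Hardness proof.* Take $\gamma\in\Gamma$ that is not a conjunction of literals. Since $\gamma$ is the conjunction of its prime implicates, it has a prime implicate $\ell_1\vee\dots\vee\ell_r$ with $r\ge2$. Fix the arguments occurring in $\ell_3,\dots,\ell_r$ so that these literals are false. Quantify existentially over the arguments that do not occur in the implicate.

The resulting binary connective $\rho$ is false when $\ell_1$ and $\ell_2$ are both false. By primality it is true when exactly one of them is true. Hence $\rho$ is $\ell_1\vee\ell_2$ or $\ell_1\oplus\ell_2$. Up to the order of its arguments, it is one of the five connectives of Lemmas 3 and 4.

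In the game for $\rho$, replace every occurrence of $\rho$ by $\gamma$, with fresh atoms for the additional arguments. Put the literals that fix arguments on top of the owner's list. Given these literals, each new demand implies the old one. Conversely, every old valuation extends to one that satisfies these literals and gives each new demand the truth value of the old one.

The padding principle therefore applies, each list remains consistent, and still no demand follows from those above it. Thus $\gamma$ is hard. Lemma 2 gives PSPACE-hardness, and any fixed $f$ gives the long runs. ¶

Theorem 1 and Lemma 3 also locate a sharp threshold in the size of conflicts. Conflicts of size two give duration 1, while conflicts of size three already give exponential duration and PSPACE-completeness.

## 5. Ties and the Bargaining Solution

In Theorem 3 the opening offer is part of the input. One may hope to avoid long runs by opening with the solution itself. For strict games with disjoint demand sets this succeeds.

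**Observation 1** *If $G$ is strict and $X_1\cap X_2=\emptyset$, the run opened by $F_2(G)$ has duration 1.*

**Proof:** Let $X_1^{\le k}$ and $X_2^{\le k}$ be the segments that define the best deals. The opening offer contains the second and is consistent with the first, so $\Psi_1$ contains the first. Lexicographic increases preserve initial segments. The final offers therefore form a best deal, whose second component contains $\Psi_0=F_2(G)$. Now apply (1). ¶

With ties, a player withholds every demand that is missing from some maximal selection. This caution can destroy convergence.

**Example 2** *Consider the following two-level game:*

$$X_1^1=\{\neg(d\wedge e),\ \neg(a\wedge e)\},\qquad X_1^2=\{a,b,c\},$$

$$X_2^1=\{\neg(b\wedge c),\ \neg(a\wedge b\wedge d)\},\qquad X_2^2=\{d,e\}.$$

*Every atom is omitted by some best deal, so $F(G)=(X_1^1,X_2^1)$. In the run opened by $F_2(G)$ the first levels are always retained. The offered atoms repeat the cycle $\emptyset,\{a\},\{d\},\emptyset$.*

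*When player 2's offer has no atom, $b\vee c\vee d\vee e$ belongs only to the right side of (FP). For the pair $(\{a\},\{d\})$, the atom $a$ belongs only to the left side. For $(\emptyset,\{d\})$, the same is true of $d$. Hence $\tau=\infty$.*

**Theorem 4** *Given a finite game $G$, deciding whether the run opened by $F_2(G)$ has finite duration is PSPACE-complete. This holds even if each player has two levels and every demand is an atom or a negative clause with at most three literals.*

**Proof:** *Membership proof.* The solution, the replies and the truth of (FP) can be computed in polynomial space by enumerating subsets and valuations. The run enters a cycle within $2^{|X_1|}+2^{|X_2|}$ replies.

*Hardness proof.* Take $f$ as in Lemma 2(1), with variables $y_1,\dots,y_m$. We may assume that no clause is empty and that every CNF contains $y_1\vee\neg y_1$.

We introduce atoms called *gates*. Each has a *condition*, which is a conjunction of literals over the opponent's gates.

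- Player 1 has a gate for each clause, whose condition is the negation of the clause. He also has a gate $z$ with condition $y_1$.
- Player 2 has the gates $y_j$. The condition of $y_j$ is that the gates of all clauses in its CNF are false.

For every gate $a$ and every literal in its condition, give the owner of $a$ fresh atoms called *rivals*, and declare some sets *forbidden*.

- For a positive literal $d$, add a rival $b$ and forbid $\{a,b\}$ and $\{b,d\}$.
- For a negative literal $\neg d$, add rivals $b,c$ and forbid $\{b,c\}$ and $\{a,b,d\}$.

Also forbid $\{z,b\}$ for every rival $b$ of player 2.

For each forbidden set, put the clause excluding it in the first level of a player who does not own all its atoms. Each player's second level consists of his atoms. Both demand sets are consistent and satisfy LC.

The best deals consist of all clauses and a maximal set of atoms containing no forbidden set. Every atom lies in a forbidden set, and no forbidden set contains another. Hence every atom is omitted by some best deal, and $F_2(G)=X_2^1$.

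Consider an offer consisting of its author's clauses and some gates other than $z$. For the replying player, a rival for a positive literal $d$ is excluded if $d$ is offered, and otherwise competes with its gate. The rivals $b,c$ for a negative literal $\neg d$ always compete with each other, and $b$ competes with its gate exactly when $d$ is offered. No other constraint is active. Therefore the reply contains no rival, and it contains a gate exactly when that gate's condition is true of the offer.

Until $z$ is offered, $\Psi_{2t}$ thus encodes $f^t(0,\dots,0)$. So $z$ is offered at some time if and only if the instance is positive.

Suppose that $z$ is never offered. Each player has a pair $b,c$ of rivals, and every maximal selection contains one of them. The disjunction of all rivals therefore always belongs to the right side of (FP). It never belongs to the left side, because every forbidden set contains a rival and no rival is offered. Thus $\tau=\infty$.

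Suppose instead that $z$ first appears in $\Psi_u$. It excludes all rivals of player 2. His only maximal selection then consists of all his clauses and gates, including $y_1$. Hence $\Psi_{u+2}$ again contains $z$ and no rival. It follows that $\Psi_{u+3}=\Psi_{u+1}$ and $\Psi_{u+4}=\Psi_{u+2}$. By Lemma 1, (FP) holds at time $u+3$. ¶

## 6. Related Work

The fixed-point condition was proposed by Zhang et al. (2004). Zhang (2008) and Zhang and Zhang (2008) proved it for a directly constructed solution on logically closed demand sets. The complexity results of Zhang and Zhang (2006, 2008) concern static questions, such as recognizing a deal or the solution. To our knowledge, neither the duration nor the complexity of reaching the fixed point by prioritized revision has been determined before.

Other processes of joint belief change use different rules. In Booth's (2001) negotiation-style revision and Zhang's (2010) simultaneous concession solution, positions are only weakened. In a run, as Example 1 shows, a conceded demand can return. Iterated merging (Gauwin, Konieczny, & Marquis, 2007) and belief revision games (Schwind, Inoue, Bourgne, Konieczny, & Marquis, 2015) also raise questions of convergence and cycling. Their agents update their beliefs by merging operators, whereas our players repeatedly select from fixed ranked bases.

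Runs in strict games are best-response dynamics under a shared constraint. The ports of Lemma 3 resemble the items of set packing games, whose equilibrium quality was studied by de Jong and Uetz (2017). Exponential paths and PSPACE-hard prediction are familiar in weighted local search (Schäffer & Yannakakis, 1991) and congestion games (Fabrikant, Papadimitriou, & Talwar, 2004). Our setting has only two players, each optimizes over his whole list at once, and neither can take away a demand that the other currently holds.

The form of Theorem 3 follows Schaefer (1978). Chapdelaine and Creignou (2005) gave a classification of this kind for weighted local search. The simulation of circuits by greedy independent sets is due to Cook (1985). Using separate atoms for a literal and its complement, and obtaining binary constraints by fixing and projecting arguments, are standard techniques.

## 7. Conclusion

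We have analysed the process behind the fixed-point view of bargaining. Under logical closure it reaches a fixed point within two replies. For finite demand sets its behaviour depends on the rankings. Strict rankings guarantee convergence, with an exact worst case given by Sperner's theorem. Yet once literals are supplemented by any connective that is not a conjunction of literals, the outcome of a given opening offer is PSPACE-complete to predict. With ties, even the bargaining solution can open a run that never reaches a fixed point.

Two questions remain. The first is to classify by connectives the termination problem of Theorem 4, whose proof uses clauses with three literals. The second concerns strategic play. Our players always reply by sincere revision, and it would be interesting to know what they can gain by withholding demands.
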